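# Truthful Complete EFX Allocation for Additive Agents Stops at n+1 Goods, Even with Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

Envy-freeness up to any good (EFX) is a standard fairness requirement for indivisible goods. Padala and Gujar showed that no deterministic strategy-proof mechanism guarantees it for two additive agents and four goods. We study $n\ge2$ additive agents and $m$ goods, where all goods must be allocated and no money is used. Mechanisms may randomize, provided that they are truthful in expectation and fair in every outcome.

We prove that a truthful EFX mechanism exists if and only if $m\le n+1$, whether or not randomization is allowed. For $m\ge n+2$, the best EFX approximation achievable by a deterministic strategy-proof mechanism is exactly $1/(m-n)$. For two agents, the best factor remains $1/(m-2)$ under randomization. For $n\ge3$ and $m\ge n+9$, no truthful randomized mechanism is even $9/10$-EFX. The exact randomized factor for $n\ge3$ and $m\ge n+2$ remains open.

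## 1. Introduction

Heirs dividing an estate and students competing for course seats usually know their own preferences better than the party who makes the allocation. An allocation procedure therefore works from reports, and its fairness guarantee is useful only if those reports can be trusted. In many such settings, payments cannot be used to reward honesty.

Our fairness notion is *envy-freeness up to any good* (EFX) [10]. It asks that no agent prefer another agent's bundle once any single good is removed from it. The relaxation $\alpha$-EFX asks for this up to a factor $\alpha\le1$. For known additive valuations, EFX allocations exist with two agents [18], with three agents [11], and whenever $m\le n+2$ [5]. A $0.618$-EFX allocation always exists [5]. We ask how much of this survives when valuations are private.

| Mechanisms | Agents | Goods | Result |
|---|---|---|---|
| Randomized | $n\ge2$ | $m\ge n+2$ | EFX is impossible (Theorem 1) |
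| Deterministic | $n\ge2$ | $m\ge n+2$ | The best factor is $1/(m-n)$ (Theorem 2) |
| Randomized | $n=2$ | $m\ge4$ | The best factor is $1/(m-2)$ (Theorem 3) |
| Randomized | $n\ge3$ | $m\ge n+9$ | $9/10$-EFX is impossible (Theorem 4) |

*Table 1. Truthful mechanisms for complete allocation under additive valuations. The matching mechanism is the known one in Section 4.*

### 1.1 Strategy-Proofness and Fairness

**Deterministic mechanisms.** Amanatidis et al. [2] characterize the strategy-proof mechanisms that allocate all goods to two additive agents. They deduce that envy-freeness up to one good (EF1), which is weaker than EFX, is impossible for $m\ge5$. Padala and Gujar [17] show that EFX is already impossible for $n=2$ and $m=4$. For more agents, Babaioff and Manaker Morag [8] give a characterization under the additional assumptions of non-bossiness and neutrality.

Filos-Ratsikas, Kalantzis and Voudouris [12] show that $1/(m-n)$ is the best EFX factor for algorithms that see only rankings of single goods. Their impossibility does not apply to truthful mechanisms, which may use numerical values.

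**Randomized mechanisms.** Randomization removes several deterministic barriers. Bu and Tao [9] give a two-agent mechanism that is truthful in expectation and always EF1. Such mechanisms can also guarantee $2/3$ of the maximin share (MMS) to two agents [6], and $1/6$ to any number of agents [15].

Babaioff and Frosh [7] rule out MMS factors above $2/3$ for two agents, above $6/7$ for three, and above $9/10$ for every $n\ge3$. These bounds do not exclude EFX, because EFX alone does not guarantee more than $2/3$ of the MMS [4].

### 1.2 Our Contribution

All results concern additive valuations and complete allocations. None assumes efficiency, anonymity, neutrality or non-bossiness.

1. For every $n\ge2$ and $m\ge n+2$, no mechanism is both truthful in expectation and EFX. This extends the theorem of [17] to randomized mechanisms and to all $n$, and the threshold $n+2$ is exact. The proof uses three valuations that differ on a single good.
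2. For every $n\ge2$ and $m\ge n+2$, no deterministic strategy-proof mechanism beats the factor $1/(m-n)$ of serial dictatorship.
3. For two agents and $m\ge4$, no mechanism that is truthful in expectation beats $1/(m-2)$. Thus randomization, which makes EF1 attainable for two agents, gives them no improvement for EFX.
4. For $n\ge3$ and $m\ge n+9$, no mechanism that is truthful in expectation is $9/10$-EFX.

## 2. Preliminaries

### 2.1 Notation

- $N=\{1,\dots,n\}$ is the set of agents, with $n\ge2$, and $M$ is a set of $m$ goods.
- A valuation is a vector $v\in\mathbb R_{>0}^M$, with $v(S)=\sum_{g\in S}v(g)$. A profile lists one valuation per agent.
- An allocation $A=(A_1,\dots,A_n)$ is a partition of all of $M$. Bundles may be empty.

Using only positive values makes the impossibilities stronger. They carry over to nonnegative valuations, whether or not the definition of EFX permits removing goods of value zero.

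### 2.2 Fairness Definitions

**Definition 1 ($\alpha$-EFX).** Let $\alpha\in(0,1]$. An allocation $A$ is $\alpha$-EFX if
$$v_i(A_i)\ge\alpha\,v_i(A_j\setminus\{g\})\qquad\text{for all } i,j\in N \text{ and } g\in A_j .$$
It is EFX if this holds with $\alpha=1$.

**Example.** Two agents value each of four goods at 1. Giving two goods to each is EFX. Giving one good to one agent and three to the other is $\alpha$-EFX only for $\alpha\le1/2$.

A good is *alone* if its holder has no other good. We use the following fact throughout.

**Observation 1.** *If $A$ is $\alpha$-EFX and $v_i(A_i)<\alpha v_i(g)$ for some agent $i$, then $g$ is alone.*

Indeed, $g\notin A_i$. If the bundle containing $g$ had a second good, removing that good would exhibit a violation for $i$.

### 2.3 Strategy-Proof Mechanisms

A mechanism maps each reported profile to a probability distribution over allocations. It is $\alpha$-EFX if every allocation that has positive probability is $\alpha$-EFX for the reported profile.

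**Definition 2 (Truthfulness).** A mechanism is *truthful in expectation* (TIE) if, for all $i$, $v_i$, $v_i'$ and $v_{-i}$,
$$\mathbb E\big[v_i(A_i(v_i,v_{-i}))\big]\ge\mathbb E\big[v_i(A_i(v_i',v_{-i}))\big].$$
A deterministic TIE mechanism is called *strategy-proof* (SP).

## 3. Impossibilities of Truthful EFX Mechanisms for Additive Valuations

### 3.1 Exact EFX

The impossibility in [17] concerns deterministic mechanisms with $n=2$ and $m=4$. Our generalization treats the probability of receiving one particular good as a payment and shows that these payments cannot balance. The final alternating sum is a classical device for ruling out budget balance in mechanisms with money; see Walker [19].

**Theorem 1.** *Let $n\ge2$ and $m\ge n+2$. No TIE mechanism is EFX, or even $\alpha$-EFX for $\alpha=1-1/(n^22^{n+2})$. This holds even if only three valuations are possible and they agree on all goods but one.*

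**Proof.** Put $\varepsilon=1/(n^22^n)\le1/16$, so that $\alpha=1-\varepsilon/4$. Suppose that a TIE $\alpha$-EFX mechanism exists. Partition $M$ into a set $H$ of $n-1$ goods, two goods $g$ and $a$, and a nonempty set $Z$. We use the valuations in Table 2.

| Type | Each good of $H$ | $g$ | $a$ | $Z$ in total, divided equally |
|---|---|---|---|---|
| low | 3 | 1 | 1 | $\varepsilon$ |
| middle | 3 | $3-2\varepsilon$ | 1 | $\varepsilon$ |
| high | 3 | $3+2\varepsilon$ | 1 | $\varepsilon$ |

*Table 2. The valuations for Theorem 1.*

For nonempty $S\subseteq N$, let $P_S$ be the profile in which the members of $S$ are middle and all other agents are low. For $i\in S$, let $P_S^i$ be obtained from $P_S$ by making $i$ high.

*Consequences of fairness.* Every $\alpha$-EFX allocation at these profiles has the following properties.

(a) *Each agent holds exactly one good of $H\cup\{g\}$.* Otherwise some agent holds none of these $n$ goods and has value at most $1+\varepsilon<3\alpha$. Another agent holds at least two, including a good of $H$. This contradicts Observation 1.

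(b) *If the holder of $g$ is low or middle, she also holds $a$.* Otherwise her value is at most $3-\varepsilon<3\alpha$. By (a), the good $a$ shares a bundle with a good of $H$, contradicting Observation 1.

(c) *At $P_S^i$, agent $i$ holds $g$.* Otherwise, by (b), another agent holds both $g$ and $a$. Agent $i$ then has value at most $3+\varepsilon<\alpha(3+2\varepsilon)$, although $g$ is not alone.

(d) *At $P_S$, a member of $S$ holds $a$.* Otherwise, by (b), a low agent holds both $g$ and $a$. Her value is at most $2+\varepsilon<3\alpha$. So all goods of $H$ are alone, and her bundle is $\{g,a\}\cup Z$. A member of $S$ has value 3, but values that bundle at least $4-2\varepsilon$ after a good of $Z$ is removed. This is a violation, since $3<\alpha(4-2\varepsilon)$.

*Consequences of truthfulness.* At a profile $P$, let $q_j(P)$ and $t_j(P)$ be the probabilities that agent $j$ receives $g$ and $a$, respectively. Let $z_j(P)\in[0,\varepsilon]$ be her expected value from $Z$. By (a), any of the three valuations $v$ gives her random bundle the expected value
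$$3+(v(g)-3)\,q_j(P)+t_j(P)+z_j(P).$$

A middle agent does not gain by reporting high, and a high agent does not gain by reporting middle. Both have $|v(g)-3|=2\varepsilon$. Hence
$$|t_i(P_S)-t_i(P_S^i)|\le3\varepsilon\qquad(i\in S).\tag{1}$$

Now let $i\in S$ and $j\notin S$. The profiles $P_S^i$ and $P_{S\cup\{j\}}^i$ differ only in the report of $j$. By (c), $q_j=0$ at both. The two incentive constraints of $j$ therefore force $t_j+z_j$ to be equal at these profiles. Hence
$$|t_j(P_S^i)-t_j(P_{S\cup\{j\}}^i)|\le\varepsilon.\tag{2}$$

*The alternating sum.* Fix $i$. We have $t_i=1-\sum_{j\ne i}t_j$, and $\sum_{S\ni i}(-1)^{|S|}=0$ because $n\ge2$. For each $j\ne i$, the sets containing $i$ form $2^{n-2}$ pairs $S,\ S\cup\{j\}$ with $j\notin S$. Thus (2) gives
$$\Big|\sum_{S\ni i}(-1)^{|S|}t_i(P_S^i)\Big|\le(n-1)2^{n-2}\varepsilon .$$
Applying (1) to each of the $2^{n-1}$ terms gives
$$\Big|\sum_{S\ni i}(-1)^{|S|}t_i(P_S)\Big|\le(n+5)2^{n-2}\varepsilon .$$
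On the other hand, (d) says that $\sum_{i\in S}t_i(P_S)=1$. Therefore
$$\sum_{i\in N}\sum_{S\ni i}(-1)^{|S|}t_i(P_S)=\sum_{S\ne\emptyset}(-1)^{|S|}=-1 .$$
It follows that $1\le n(n+5)2^{n-2}\varepsilon=(n+5)/(4n)\le7/8$, a contradiction. ∎

### 3.2 Approximate EFX: Deterministic Mechanisms

For two agents, SP mechanisms can be analyzed through the characterization in [2]. With more agents, a report can change the bundles of others while leaving the reporter's bundle fixed, so that characterization does not apply.

We use very valuable goods to force singleton bundles, as in the ordinal bound of [12]. Two agents then divide the remaining goods. The main task is to show that the same two agents do so at all the profiles that matter.

**Theorem 2.** *Let $n\ge2$ and $m\ge n+2$. No deterministic SP mechanism is $\alpha$-EFX for any $\alpha>1/(m-n)$.*

**Proof.** Suppose that such a mechanism exists. Partition $M$ into sets $H$ and $R$ with $|H|=n-2$ and $|R|=k=m-n+2\ge4$. Put $L=k/\alpha$ and $K=(L+k)/\alpha$.

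We use the following *bases*, which are valuations on $R$.

- The base $u$ gives value 1 to each good.
- For $g\in R$, the base $e_g$ gives value $L$ to $g$ and 1 to every other good.

A base $b$ has two extensions to $M$. The *heavy* extension $b^+$ values each good of $H$ at $K$. The *light* extension $b^-$ values each at $\alpha/2$. (They coincide if $n=2$.) At profiles formed from these valuations with at most one light agent, three facts hold.

(a) *Each good of $H$ is alone and is held by a heavy agent.* There are at least $n-1$ heavy agents, so one of them holds no good of $H$. Her value is at most $L+k-1<\alpha K$, and Observation 1 shows that all goods of $H$ are alone. Exactly two agents therefore divide $R$; call them *active*. One of them holds at least two goods. A light agent holding a good of $H$ would have value $\alpha/2<\alpha$, contradicting Observation 1. In particular, a light agent is always active.

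(b) *An active agent with base $e_g$ either holds $g$ or holds exactly $R\setminus\{g\}$.* If she does not hold $g$, her value is at most $k-1<\alpha L$. So the other active agent holds $g$ alone.

(c) *An active heavy agent stays active when she changes to another heavy report.* Otherwise the change would raise her value from at most $L+k-1$ to $K$.

*Step 1: an agent who receives the remainder.* Fix $h\in R$ and let everyone report $e_h^+$. By (b), some agent $c$ receives $R\setminus\{h\}$, which she values at $k-1$.

Keep the other reports fixed. By SP, no report gives $c$ a good of $H\cup\{h\}$. Nor does any report give her a proper subset of $R\setminus\{h\}$, because with that valuation she would gain by reporting $e_h^+$. So $c$ receives $R\setminus\{h\}$ whatever she reports.

Let $P(b)$ be the profile in which $c$ reports $b^-$ and everyone else reports $e_h^+$. At $P(b)$, the other active agent receives $\{h\}$. Call this agent $j(b)$, and put $j=j(u)$. For $i\ne c$, let $P(b;i,b')$ be obtained from $P(b)$ by changing the report of $i$ to the heavy extension of $b'$.

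*Step 2: for every $g\in R$, agent $j$ receives exactly $\{g\}$ at $P(u;j,e_g)$.* For $g=h$, this is Step 1. Let $g\ne h$ and put $i=j(e_g)$.

By (a) and (c), the active agents at $P(e_g;i,e_g)$ are $c$ and $i$. Both have base $e_g$. By (b), agent $i$ receives either $\{g\}$ or $R\setminus\{g\}$. The second bundle strictly contains $\{h\}$, so it would give $i$ a profitable deviation at $P(e_g)$. Hence $i$ receives $\{g\}$ and $c$ receives $R\setminus\{g\}$.

Now change the report of $c$ to $u^-$, which gives $P(u;i,e_g)$. By (a), her new bundle lies in $R$. It omits $g$, since otherwise she would gain from this change when her valuation is $e_g^-$. It is all of $R\setminus\{g\}$, since otherwise she would gain from the reverse change when her valuation is $u^-$.

The other active agent at $P(u;i,e_g)$ thus holds $\{g\}$. This bundle omits $h$ and differs from $R\setminus\{h\}$. By (b), her base is not $e_h$, so she is $i$. By (c), agent $i$ is also active at $P(u)$. Therefore $i=j$, which proves the claim.

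*Step 3: the unfair profile.* Consider $P(u;j,u)$. The active agents are $c$ and $j$. Let $X\subseteq R$ be the bundle of $j$. If $|X|\ge2$, choose $g\in X$. By Step 2, agent $j$ would then gain at $P(u;j,e_g)$ by reporting $u^+$.

Hence $|X|\le1$, and $c$ holds at least $k-1$ goods of $R$. The $\alpha$-EFX condition for $j$ gives $1\ge\alpha(k-2)=\alpha(m-n)$, a contradiction. ∎

### 3.3 Approximate EFX: Randomized Mechanisms for Two Agents

For two agents, TIE mechanisms can achieve EF1 [9] or $2/3$ of the MMS [6], however many goods there are. For EFX, the deterministic bound persists.

**Theorem 3.** *Let $n=2$ and $m\ge4$. No TIE mechanism is $\alpha$-EFX for any $\alpha>1/(m-2)$.*

Suppose that such a mechanism exists. Let $x(v,w)\in[0,1]^M$ list the probabilities with which agent 1 receives the goods when the reports are $(v,w)$. We combine the two roles, a standard symmetrization (see, e.g., [13]), by setting
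$$y(v,w)=x(v,w)-x(w,v),\qquad U(v,w)=v\cdot y(v,w).$$
Then $y(v,w)=-y(w,v)$.

Truthfulness for agent 1 gives $v\cdot x(v,w)\ge v\cdot x(v',w)$. Since all goods are allocated, truthfulness for agent 2 gives $v\cdot x(w,v)\le v\cdot x(w,v')$. Consequently,
$$U(v,w)=\max_{v'}\ v\cdot y(v',w).\tag{3}$$
So $U(\cdot,w)$ is convex and positively homogeneous. Since $y(w,w)=0$, it is nonnegative and vanishes at $w$.

A *$g$-line* is a family $(v_t)_{t>0}$ of valuations that agree outside $g$ and satisfy $v_t(g)=t$. On a given $g$-line, we write
$$\varphi(s,t)=y_g(v_s,v_t),\qquad U(s,t)=U(v_s,v_t).$$
The first lemma restates for our setting Myerson's envelope formula [16] and the budget-balance identity behind Hagerty and Rogerson's analysis of bilateral trade [14].

**Lemma 1.** *On every $g$-line, $\varphi(s,t)$ is nondecreasing in $s$ and nonincreasing in $t$. For $s\ge t$, we have $\varphi(s,t)\ge0$ and*
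$$U(s,t)=\int_t^s\varphi(\sigma,t)\,d\sigma,\qquad U(t,s)=\int_t^s\varphi(s,\tau)\,d\tau,\tag{4}$$
$$U(s,t)+U(t,s)=(s-t)\,\varphi(s,t).\tag{5}$$

**Proof.** By (3), $U(s',t)\ge U(s,t)+(s'-s)\varphi(s,t)$ for all $s,s',t>0$. Thus $\varphi(\cdot,t)$ is a selection of subgradients of the convex function $U(\cdot,t)$. It is therefore nondecreasing, and its integrals give the increments of $U(\cdot,t)$.

Together with $U(t,t)=0$ and $\varphi(s,t)=-\varphi(t,s)$, this proves the monotonicity claims, the sign claim and (4). The left side of (5) equals $(v_s-v_t)\cdot y(v_s,v_t)$, which is the right side. ∎

Call $g$ *large* for $v$ if $\alpha v(g)>v(M\setminus\{g\})$. Call $g$ *small* for $w$ if $w(g)<\alpha\,w(M\setminus\{g,f\})$ for some $f\ne g$.

**Lemma 2.** *If $g$ is large for $v$ and small for $w$, then $y_g(v,w)=1$.*

**Proof.** Consider either order of the reports, and suppose that the agent reporting $w$ receives $g$. Since $g$ is large for $v$, Observation 1 shows that $g$ is alone. The other agent then holds $M\setminus\{g\}$, which violates $\alpha$-EFX because $g$ is small for $w$. Hence $x_g(v,w)=1$ and $x_g(w,v)=0$. ∎

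**Lemma 3.** *Let $g$ be small for $w$. If $w'$ is obtained from $w$ by lowering the value of $g$ to another positive number, then $U(w',w)=0$.*

**Proof.** On the $g$-line through $w$, write $w'=v_r$ and $w=v_s$, where $r<s$. Choose $t>s$ such that $g$ is still small for $v_t$. Choose $L>t$ such that $g$ is large for $v_L$. Put
$$d=y(v_r,v_L)-y(v_t,v_L).$$
Since $g$ is small for both $v_r$ and $v_t$, Lemma 2 gives $d_g=0$. Hence $v_r\cdot d=v_t\cdot d=v_L\cdot d$. By (3), $v_r\cdot d\ge0\ge v_t\cdot d$, so this common value is zero.

By antisymmetry of $y$, we get $U(L,r)-U(L,t)=-v_L\cdot d=0$. Lemma 1 now yields
$$0=\int_r^t\varphi(\sigma,r)\,d\sigma+\int_t^L\big(\varphi(\sigma,r)-\varphi(\sigma,t)\big)\,d\sigma\ \ge\ (t-s)\,\varphi(s,r)\ \ge\ 0.$$
So $\varphi(s,r)=0$. By (5) and the nonnegativity of $U$, we conclude that $U(r,s)=0$. ∎

The remaining idea is that, up to scaling, lowering the values of all goods but one is the same as raising the value of that one.

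**Proof of Theorem 3.** Fix a good $h$. Consider the $h$-line $(v_t)$ on which all other goods have value 1. Since $\alpha(m-2)>1$, every $g\ne h$ is small for every $v_t$, and $h$ is small for $v_1$.

For $g\ne h$, let $v_t^g$ be $v_t$ with the value of $g$ lowered to $1/2$. Lemma 3 gives $U(v_t^g,v_t)=0$. With $\theta=1-\frac1{2(m-1)}$, we have
$$\frac1{m-1}\sum_{g\ne h}v_t^g=\theta\,v_{t/\theta}.$$
Convexity, homogeneity and nonnegativity of $U(\cdot,v_t)$ imply that $U(t/\theta,t)=0$. By Lemma 1, $\varphi(s,t)=0$ for $t\le s<t/\theta$. In particular, the following statement holds with $D=1/\theta-1>0$:
$$\varphi(s,t)=0\quad\text{whenever } 1\le t\le s<t+D.\tag{6}$$

We claim that (6) for $D$ implies (6) for $2D$. Let $t\ge1$ and $s=t+D+\eta$, with $0\le\eta<D$. In (4), the first integrand vanishes for $\sigma<t+D$, and the second vanishes for $\tau>t+\eta$. Both integrands are at most $\varphi(s,t)$. So each integral is at most $\eta\,\varphi(s,t)$, and (5) gives
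$$(D+\eta)\,\varphi(s,t)\le2\eta\,\varphi(s,t).$$
Since $\eta<D$ and $\varphi(s,t)\ge0$, this forces $\varphi(s,t)=0$, proving the claim.

By induction, $\varphi(s,1)=0$ for all $s\ge1$. But $h$ is large for $v_s$ when $s$ is sufficiently large, and then Lemma 2 gives $\varphi(s,1)=1$. This is a contradiction. ∎

### 3.4 Approximate EFX: Randomized Mechanisms for More Agents

The factor excluded by Theorem 1 tends to 1 as $n$ grows. With seven more goods, we can exclude a fixed constant. The construction imitates the manipulation of envy-free rules for allocating objects together with money (see [1] for that model). Ten identical goods take the place of the money.

**Theorem 4.** *Let $n\ge3$ and $m\ge n+9$. No TIE mechanism is $9/10$-EFX.*

**Proof.** Put $\alpha=9/10$ and $\delta=1/1000$, and suppose that such a mechanism exists. Partition $M$ into a good $g$, ten goods called *units*, a set $H$ of $n-3$ goods, and a nonempty set $Z$. Agents 1 and 2 report valuations $w_s$ from Table 3. The other reports stay fixed.

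| Valuation | $g$ | Each unit | Each good of $H$ | $Z$ in total, divided equally |
|---|---|---|---|---|
| $w_s$ | $s$ | 1 | $\delta$ | $\delta$ |
| Agents $3,\dots,n$ | $\delta$ | 1 | 100 | $\delta$ |

*Table 3. The valuations for Theorem 4.*

One of the agents $3,\dots,n$ holds no good of $H$, and her value is at most $10+2\delta<100\alpha$. So all goods of $H$ are alone. The three remaining agents, whom we call *active*, divide the other goods. One of them holds at least four units, so neither agent 1 nor agent 2 can hold a good of $H$. Hence agents 1 and 2 are active in every outcome.

Let $t_1,t_2,t_3$ be the numbers of units held by agent 1, agent 2 and the third active agent. They sum to 10. We use the following fact.

(∗) *An active agent who values $g$ at $\delta$ holds at least $\max(t_1,t_2,t_3)-1$ units.*

Indeed, if she holds $t$ units and another agent holds at least $t+2$, then $t\le4$. Her value is at most $t+2\delta<\alpha(t+1)$, which is a violation.

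We examine three profiles, named by the reports of agents 1 and 2.

*Profile $(w_{100},w_{4.47})$.* Suppose that agent 1 does not hold $g$. Then $g$ is alone, and the other two active agents divide the units and $Z$. Either one of them holds at least six units, or one holds five units and a good of $Z$. In both cases, some bundle still contains five units after a suitable good is removed. The holder of $g$ has value at most $4.47<5\alpha$, a violation. So agent 1 holds $g$.

Suppose that $t_2\le4$. Agent 2 then has value at most $4+\delta<4.47\alpha$, so $g$ is alone and $t_3\ge6$. This is a violation, since $4+\delta<5\alpha$. Hence $t_2\ge5$ in every outcome.

*Profile $(w_{100},w_\delta)$.* By the same argument, agent 1 holds $g$. Agent 2 could obtain at least five units by reporting $w_{4.47}$, so TIE gives $\mathbb E[t_2]\ge5-\delta$. By (∗), $t_3\ge t_2-1$, and hence $t_1\le11-2t_2$. Thus $\mathbb E[t_1]\le1+2\delta$, and the expected value of agent 1 is at most $101+3\delta$.

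*Profile $(w_{2.5},w_\delta)$.* By (∗), $t_2,t_3\ge3$, and so $t_1\le4$. Suppose that an agent other than agent 1 holds $g$. Agent 1 values that bundle at least $4.5$ after one unit is removed. Her own value is at most $4+\delta<4.5\alpha$, a violation. So agent 1 holds $g$.

If $t_1\le1$, her value is at most $3.5+\delta<4\alpha$, while another agent holds at least five units. This is again a violation. Hence agent 1 receives $g$ and at least two units in every outcome.

At $(w_{100},w_\delta)$, agent 1 can therefore obtain value at least $102>101+3\delta$ by reporting $w_{2.5}$. This contradicts TIE. ∎

## 4. Serial Dictatorship

The matching positive results come from a known mechanism. It was studied as a truthful mechanism in [3], and its EFX factor appears in [12, Theorem 2.1]. We include the short proof for completeness.

**Algorithm 1 (Serial dictatorship).**

1. For $i=1,\dots,n-1$, give agent $i$ her most valuable remaining good, if any remains. Break ties by a fixed order.
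2. Give all remaining goods to agent $n$.

**Proposition 1 ([3, 12]).** *Algorithm 1 is SP. It is EFX for $m\le n+1$, and it is $1/(m-n)$-EFX for $m\ge n+1$.*

**Proof.** Each agent $i<n$ receives her best good from a set that does not depend on her report. The report of agent $n$ is ignored. So the mechanism is SP.

If $m\le n$, every bundle has at most one good, and the allocation is EFX. If $m\ge n+1$, only the bundle of agent $n$ can cause a violation. After one good is removed, it contains $m-n$ goods. Each agent $i<n$ values her own good at least as much as each of them. ∎

Combining Proposition 1 with Theorems 1–3 gives the following.

**Corollary 1.** *Consider complete allocations of $m$ goods to $n\ge2$ additive agents, without money.*

1. *An SP EFX mechanism exists if and only if $m\le n+1$. The same holds for TIE mechanisms.*
2. *For $m\ge n+1$, an SP $\alpha$-EFX mechanism exists if and only if $\alpha\le1/(m-n)$.*
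3. *For $n=2$ and $m\ge3$, a TIE $\alpha$-EFX mechanism exists if and only if $\alpha\le1/(m-2)$.*

## 5. Future Work and Conclusion

For additive valuations and complete allocations, truthfulness and EFX are compatible exactly when $m\le n+1$, even if randomization is allowed. EFX allocations always exist at $m=n+2$ [5], so the failure there is caused by incentives alone. Beyond this threshold, serial dictatorship has the best EFX factor among deterministic SP mechanisms. For two agents it is also optimal among TIE mechanisms.

We have not determined the best TIE factor for $n\ge3$ and $m\ge n+2$. It lies between $1/(m-n)$ and the bounds of Theorems 1 and 4. The proof of Theorem 3 does not extend directly, because identity (5) requires that whatever one agent gives up goes to the other. It remains open whether a third agent makes a factor independent of $m$ attainable.
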